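# A Covariance Identity and Hoeffding Bounds for Doeblin Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the exponential deviation bound of Kontoyiannis, Lastras-Montaño and Meyn for bounded functions of a Doeblin chain, with the same constants and the same range of sample sizes. The proof differentiates one function of time and bounds the resulting covariance by the Cauchy–Schwarz inequality. It uses no relative entropy, no martingale and no earlier concentration inequality. It also gives a stronger result: under the minorization $P^m\ge\alpha\rho$, the factor $(m/\alpha)^2$ in the denominator of the exponent becomes $2m/\alpha-1$. For $m=1$ this factor is best possible.**

## I. INTRODUCTION

In Markov chain Monte Carlo, the mean $E_\pi(F)$ of a function $F$ is estimated by $S_n/n$, where $S_n=\sum_{i=0}^{n-1}F(X_i)$ and $\{X_i\}$ is a Markov chain with stationary distribution $\pi$. To choose the length of the run one needs explicit bounds on

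$$
\Pr\{S_n-nE_\pi(F)\ge n\epsilon\}, \tag{1}
$$

and these should hold from every starting state.

For bounded functions of a Doeblin chain, Glynn and Ormoneit [5] bounded (1) by solving Poisson's equation and applying Hoeffding's argument [7] to the associated martingale. Kontoyiannis, Lastras-Montaño and Meyn [9, Theorem 1] obtained a better exponent by combining Csiszár's lemma, the convexity of relative entropy, Pinsker's inequality and an operator estimate. The martingale method reaches the same exponent if the increments are measured by their ranges, as in [12], [2]. This is the simplest earlier proof we know. Spectral methods [10], [4], recently shortened by Kachaiev [8], give sharp bounds under a different hypothesis, an $L^2(\pi)$ spectral gap, when the initial law is $\pi$ or has a suitable density with respect to $\pi$.

The martingale proof reduces the problem to repeated applications of Hoeffding's lemma, which is in turn proved by bounding a variance under an exponentially tilted measure. Our observation is that the reduction is unnecessary. If the tilt is switched on gradually *along the time axis*, the calculation that proves the lemma for one variable proves the theorem for the whole chain.

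Section II contains this calculation. In Section III we deduce the main theorem of [9] and a stronger form of it. Section IV obtains the second theorem of [9] in the same way, and Section V records the resulting run length for simulation.

## II. A GENERAL COVARIANCE BOUND

Let $\{X_i\,;\,i\ge0\}$ be a Markov chain on a measurable space $A$, with transition kernel $P$ and stationary distribution $\pi$. We write $Ph(x)=\int h(y)P(x,dy)$, and we use $\mathsf P_x$ and $\mathsf E_x$ for the chain started at $x$. Throughout, $F:A\to\mathbb R$ is bounded and measurable, and $\bar F=\sup|F|$. We take $F$ to be nonconstant, since otherwise the event in (1) is empty for every $\epsilon>0$.

The half-range $r(h)=\frac12(\sup h-\inf h)$ is a seminorm on bounded functions. For any $A$-valued random variable $X$, the variance of $h(X)$ is at most its mean square distance from $\frac12(\sup h+\inf h)$, and hence at most $r(h)^2$. The Cauchy–Schwarz inequality therefore gives Grüss's inequality [6],

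$$
\operatorname{Cov}\big(g(X),h(X)\big)\le r(g)\,r(h), \tag{2}
$$

whatever the law of $X$.

Extend the partial sums to real times by linear interpolation:

$$
S_t=S_i+(t-i)F(X_i),\qquad i\le t\le i+1 .
$$

Fix $x\in A$ and $\lambda\ge0$. Define the expectation tilted up to time $t$ by

$$
\langle U\rangle_t=\frac{\mathsf E_x[Ue^{\lambda S_t}]}{\mathsf E_x[e^{\lambda S_t}]},
$$

and let $\operatorname{Cov}_t$ be the corresponding covariance.

**Lemma 1.** For every integer $n\ge1$,

$$
\log \mathsf E_x[e^{\lambda S_n}]=\lambda \mathsf E_x[S_n]+\lambda^2\int_1^n \operatorname{Cov}_t\big(F(X_{\lfloor t\rfloor}),\,S_n-S_t\big)\,dt. \tag{3}
$$

PROOF. Consider the continuous function

$$
\varphi(t)=\log \mathsf E_x[e^{\lambda S_t}]+\lambda\langle S_n-S_t\rangle_t .
$$

We have $\varphi(n)=\log \mathsf E_x[e^{\lambda S_n}]$. Since $S_1=F(x)$ is not random, we also have $\varphi(1)=\lambda \mathsf E_x[S_n]$. All the variables are bounded, so for $i<t<i+1$ we may differentiate under the expectations:

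$$
\begin{aligned}
\frac{d}{dt}\log \mathsf E_x[e^{\lambda S_t}]&=\lambda\langle F(X_i)\rangle_t,\\
\frac{d}{dt}\langle S_n-S_t\rangle_t&=-\langle F(X_i)\rangle_t+\lambda\operatorname{Cov}_t\big(F(X_i),S_n-S_t\big).
\end{aligned}
$$

Thus $\varphi'(t)=\lambda^2\operatorname{Cov}_t(F(X_i),S_n-S_t)$, and integrating gives (3). $\square$

The tilt at time $t$ does not alter the later transitions of the chain. This is what makes the covariance in (3) easy to bound.

**Proposition 1.** Suppose that $r(P^kF)\le c_k$ for all $k\ge0$, where $R=\sum_{k\ge0}c_k<\infty$. Put $v=c_0(2R-c_0)$. Then for every $x\in A$, $n\ge2$ and $\epsilon\ge 2R/n$,

$$
\log \mathsf P_x\{S_n-nE_\pi(F)\ge n\epsilon\}\le-\frac{(n\epsilon-2R)^2}{2(n-1)v}. \tag{4}
$$

PROOF. We bound the two terms in (3). By stationarity,

$$
\mathsf E_x[S_n]-nE_\pi(F)=\sum_{k=0}^{n-1}\big[P^kF(x)-E_\pi(P^kF)\big]\le 2R .
$$

Now let $1\le i<t<i+1\le n$. By the Markov property, $\mathsf E_x[S_n-S_t\mid X_0,\dots,X_i]=h(X_i)$, where

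$$
h=(i+1-t)F+\sum_{k=1}^{n-1-i}P^kF .
$$

Both $F(X_i)$ and the weight $e^{\lambda S_t}$ are functions of $X_0,\dots,X_i$. Conditioning on these variables and then using (2),

$$
\operatorname{Cov}_t\big(F(X_i),S_n-S_t\big)=\operatorname{Cov}_t\big(F(X_i),h(X_i)\big)\le c_0\big[R-(t-i)c_0\big].
$$

The right side has integral $v/2$ over $(i,i+1)$. By Markov's inequality and (3), the left side of (4) is therefore at most

$$
-\lambda(n\epsilon-2R)+\tfrac12\lambda^2(n-1)v .
$$

Take $\lambda=(n\epsilon-2R)/((n-1)v)$. $\square$

**Remark.** For $n=2$ there is only one random summand, and this is the usual tilted-variance proof of Hoeffding's lemma; see [1, Lemma 2.2]. The tilted laws are Feynman–Kac measures, for which the formula for the derivative of the normalizing constant is standard [3]. The closest earlier idea we know is that of Rio [13, Chapter 2]. He pairs each summand with the conditional mean of the remaining sum, and obtains Hoeffding-type inequalities by estimating even moments. In (3) this pairing occurs in an exact identity, and as a covariance, which is why half-ranges can be used.

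## III. DOEBLIN CHAINS

The chain satisfies Doeblin's condition if there are an integer $m\ge1$, a number $\alpha\in(0,1]$ and a probability measure $\rho$ such that

$$
P^m(x,E)\ge\alpha\rho(E)\quad\text{for all }x\in A\text{ and all measurable }E\subset A. \tag{5}
$$

See [11] for background. Inequality (6) below is Theorem 1 of [9].

**Theorem 1.** Let the chain satisfy (5) and have stationary distribution $\pi$. Let $F$ be bounded and measurable, $x\in A$ and $\epsilon>0$. If $n\ge1+3m\bar F/(\alpha\epsilon)$, then

$$
\log \mathsf P_x\Big\{\sum_{i=0}^{n-1}[F(X_i)-E_\pi(F)]\ge n\epsilon\Big\}\le-\frac{n-1}{2}\Big[\frac{\alpha\epsilon}{m\bar F}-\frac{3}{n-1}\Big]^2. \tag{6}
$$

Moreover, whenever $n\ge2$ and $n\ge 2m\bar F/(\alpha\epsilon)$, the left side of (6) is at most

$$
-\frac{(n\epsilon/\bar F-2m/\alpha)^2}{2(n-1)(2m/\alpha-1)}. \tag{7}
$$

**Remarks.**

1) The martingale proof and the present proof share two steps: Lemma 2 below and the final use of Markov's inequality. Between them, the martingale proof constructs a martingale, bounds the conditional ranges of its increments, proves Hoeffding's lemma, and iterates that lemma by successive conditioning. The last two steps are usually quoted as the Azuma–Hoeffding inequality. Here all four are replaced by one differentiation and one use of (2), which is about the work needed for Hoeffding's lemma alone.

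2) The martingale proof gives (4) with $R^2$ in place of $v=R^2-(R-c_0)^2$. It bounds the variance of the predicted future sum, whereas (3) involves only the covariance of that sum with a single term. For this reason the denominator in (7) is linear in $m/\alpha$ rather than quadratic. Linear dependence on the mixing coefficients already appears in [13], but we are not aware of an earlier statement of (7).

3) For $m=1$ and every $\alpha\in(0,1]$, the factor $2/\alpha-1$ in (7) cannot be lowered. This is shown by the two-state example of León and Perron [10]. Let $A=\{-1,1\}$, let $\pi$ be uniform, and take $F(x)=x$ and $P(x,\cdot)=(1-\alpha)\delta_x+\alpha\pi$. Then $P^kF=(1-\alpha)^kF$, so the asymptotic variance is
$$
\sigma^2=1+2\sum_{k\ge1}(1-\alpha)^k=2/\alpha-1 .
$$
Suppose (7) held with some $w>0$ in place of this factor. Put $\epsilon=z\sigma/\sqrt n$ with $z>0$, and let $n\to\infty$. The central limit theorem for finite ergodic chains [11, Chapter 17] says that $S_n/(\sigma\sqrt n)$ converges in law to $N(0,1)$, so
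$$
\log\Pr\{N(0,1)\ge z\}\le-z^2\sigma^2/(2w).
$$
Letting $z\to\infty$ forces $w\ge\sigma^2$. No optimality is claimed for $m>1$.

Doeblin's condition enters the proof only through the following classical contraction estimate.

**Lemma 2.** Under (5), every bounded measurable $h$ satisfies $r(P^kh)\le(1-\alpha)^{\lfloor k/m\rfloor}r(h)$ for all $k\ge0$, with the convention $0^0=1$.

PROOF. The measure $P^m(x,\cdot)-\alpha\rho$ is nonnegative and has mass $1-\alpha$. Hence $P^mh(x)-\alpha E_\rho(h)$ lies between $(1-\alpha)\inf h$ and $(1-\alpha)\sup h$ for every $x$, which gives $r(P^mh)\le(1-\alpha)r(h)$. Iterate this, and use $r(Ph)\le r(h)$ for the remaining steps. $\square$

PROOF OF THEOREM 1. By Lemma 2, Proposition 1 applies with $c_k=(1-\alpha)^{\lfloor k/m\rfloor}\bar F$. Then $R=m\bar F/\alpha$ and $v=(2m/\alpha-1)\bar F^2$, so (4) is the bound (7).

If $n\ge1+3R/\epsilon$, then $n\ge2$ and $n\epsilon-2R\ge(n-1)\epsilon-3R\ge0$. Since $v\le R^2$,

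$$
\frac{(n\epsilon-2R)^2}{2(n-1)v}\ge\frac{n-1}{2}\Big[\frac{\epsilon}{R}-\frac3{n-1}\Big]^2, \tag{8}
$$

and (6) follows. $\square$

## IV. FINITE-STATE CHAINS

An irreducible, aperiodic chain on a finite set satisfies (5), because some power of its transition matrix is strictly positive. For such chains one often has direct estimates of

$$
d_k=\sup_x\|P^k(x,\cdot)-\pi\|,\qquad\text{where }\|\mu\|=\sup_{|h|\le1}\Big|\int h\,d\mu\Big| .
$$

These can be inserted into Proposition 1. The result is Theorem 2 of [9].

**Theorem 2.** For an ergodic finite-state chain, and more generally under (5), the sum $d=\sum_{k\ge0}d_k$ is finite. For bounded measurable $F$, $x\in A$, $\epsilon>0$ and $n\ge1+3d\bar F/\epsilon$,

$$
\log \mathsf P_x\{S_n-nE_\pi(F)\ge n\epsilon\}\le-\frac{n-1}{2}\Big[\frac{\epsilon}{d\bar F}-\frac3{n-1}\Big]^2 .
$$

PROOF. If $|h|\le1$, then stationarity and Lemma 2 give

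$$
|P^kh(x)-E_\pi(h)|\le2r(P^kh)\le2(1-\alpha)^{\lfloor k/m\rfloor},
$$

so $d\le2m/\alpha$. Also $|P^kF-E_\pi(F)|\le d_k\bar F$ everywhere, so $r(P^kF)\le d_k\bar F$. Apply (4) and (8) with $c_k=d_k\bar F$ and $R=d\bar F$. $\square$

## V. SIMULATION

Finally, we express (7) as a run length. Assume (5), write $D=m/\alpha$, and let $\epsilon>0$ and $0<\delta<1$. Apply (7) to $F$ and to $-F$, and note that

$$
\frac{(n\epsilon/\bar F-2D)^2}{n-1}\ge \frac{n\epsilon^2}{\bar F^2}-\frac{4D\epsilon}{\bar F}.
$$

It follows that, from any initial state, $S_n/n$ is within $\epsilon$ of $E_\pi(F)$ with probability at least $1-\delta$, provided $n\ge2$ and

$$
n\ \ge\ \frac{4D\bar F}{\epsilon}+\frac{2(2D-1)\bar F^2}{\epsilon^2}\log\frac2\delta .
$$

The corresponding requirement derived from (6) has $D^2$ in place of $2D-1$ in its leading term.

## REFERENCES

[1] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

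[2] H. Chen, A. Gupta, Y. Sun and N. Shroff, "Hoeffding's inequality for Markov chains under generalized concentrability condition," arXiv:2310.02941, 2023.

[3] P. Del Moral, *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, 2004.

[4] J. Fan, B. Jiang and Q. Sun, "Hoeffding's inequality for general Markov chains and its applications to statistical learning," *J. Mach. Learn. Res.*, vol. 22, 2021; arXiv:1802.00211.

[5] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statist. Probab. Lett.*, vol. 56, pp. 143–146, 2002.

[6] G. Grüss, "Über das Maximum des absoluten Betrages von $\frac1{b-a}\int_a^b f(x)g(x)\,dx-\frac1{(b-a)^2}\int_a^b f(x)\,dx\int_a^b g(x)\,dx$," *Math. Z.*, vol. 39, pp. 215–226, 1935.

[7] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

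[8] O. Kachaiev, "A short operator proof of Hoeffding inequalities for Markov chains," arXiv:2609.23098, 2026.

[9] I. Kontoyiannis, L. A. Lastras-Montaño and S. P. Meyn, "Relative entropy and exponential deviation bounds for general Markov chains," in *Proc. IEEE Int. Symp. Inform. Theory*, 2005, pp. 1563–1567.

[10] C. A. León and F. Perron, "Optimal Hoeffding bounds for discrete reversible Markov chains," *Ann. Appl. Probab.*, vol. 14, pp. 958–970, 2004.

[11] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[12] V. Moulos, "A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits," arXiv:2001.01199, 2020.

[13] E. Rio, *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer, 2000. English edition: *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, 2017.
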